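\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Corr}{\mathsf{Corr}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Polynomial Degree of Estimation\\ Across the Planted Submatrix Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A submatrix of relative size $\rho$ and mean $\lambda$ is hidden in an $n\times n$ Gaussian matrix. Let $\kappa=e\lambda^2\rho^2n$. Sohn and Wein (2025) proved that polynomials of degree $O(\log n)$ locate the submatrix when $\kappa>1$, and that degree $\Omega(\lambda^{-2})$ is needed when $\kappa<1$. For polynomially small $\rho$ above $n^{-1/2}$, we determine the required degree up to a factor $1+o(1)$, and show that the error drops from trivial to negligible at that degree. For fixed $\kappa<1$ the answer is $\Delta(\kappa)\lambda^{-2}$ with $\Delta$ explicit. Inside the critical window it is the root of $D\log\kappa+\lambda^4D^3/24=\log(D/\rho)$, provided $\rho$ is polynomially smaller than $|\log\kappa|+\lambda^{4/3}$. In particular, the degree at the threshold itself has order $\lambda^{-4/3}(\log n)^{1/3}$. The same formulas hold for planted dense subgraph with comparable edge densities. The lower bound uses a dual certificate that averages over places to stop an exploration. The upper bound averages monomials over a random graph modeled on the giant component, and removes their multiplicative fluctuations by extrapolating in the size of that graph.
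\end{abstract}

\tableofcontents

\section{Introduction}

A planted structure can often be estimated by exhaustive search at signal strengths where no fast method is known. We study two standard examples. In both, the signal $\theta\in\{0,1\}^n$ has i.i.d.\ $\Ber(\rho)$ entries.
\begin{itemize}
\item {\bf Planted Submatrix}: the data is $Y=\lambda\theta\theta^\top+Z$, with $Z$ a symmetric matrix of standard Gaussians.
\item {\bf Planted Dense Subgraph}: the data is a graph with edge probability $p_1$ inside the support of $\theta$ and $p_0\le p_1$ elsewhere.
\end{itemize}
Following Schramm and Wein~\cite{SW22}, we measure the difficulty of these problems through
\[
\MMSE_{\le D}:=\inf_{\deg f\le D}\E\big[(f(Y)-\theta_1)^2\big].
\]
A constant estimator has error $(1-o(1))\rho$ when $\rho\to0$. The question is how large $D$ must be to do better.

The relevant signal-to-noise ratio is
\[
\kappa:=e\lambda^2\rho^2n .
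\]
Message passing succeeds for $\kappa>1$~\cite{DM15,HWX18}. Sohn and Wein~\cite[Theorems 2.2 and 2.4]{SW25} proved that polynomials have a phase transition at the same point. Degree $C\log n$ suffices for fixed $\kappa>1$, and degree $\lambda^{-2}/C$ fails for fixed $\kappa<1$, with an unspecified $C=C(\kappa)$. Their theorems do not apply when $\kappa\to1$. They also leave open whether polynomials of degree $\tilde O(\lambda^{-2})$ succeed below the threshold.

Their duality method has since been applied to hypergraphs and tensors~\cite{FS26} and to testing between planted distributions~\cite{SGSW26}. For a prior that does not depend on $n$, Li~\cite{Li26} and Fu, Jones, Sohn and Wein~\cite{FJSW26} identified the low-degree error with that of message passing. The lower bound of~\cite{FJSW26} reaches degree $o(n)$ at stable fixed points and $o(n^{1/5})$ at critical ones. These two papers do not cover $\rho\to0$. We know of no published result that locates the required degree at, or within a constant factor of, the threshold $\kappa=1$ to leading order.

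\subsection{Our Contributions}

\subsubsection{Example: Planted Submatrix}

For $0<\kappa<1$, write $x=x(t):=t\coth t$ and define
\begin{equation}\label{eq:Delta}
\Delta(\kappa):=\min_{t>0}\;2tx\Big(\frac{t}{\kappa\sinh t}\Big)^{1/(x-1)} .
\end{equation}

\begin{theorem}[See Theorem~\ref{thm:subm}]\label{thm:intro}
In the planted submatrix model, fix $\kappa>0$ and let $\rho=n^{\gamma-1}$ with $\gamma\in(1/2,1)$ fixed. If $\kappa=1$, assume $\gamma<5/7$. Put
\[
D_*=\begin{cases}
(1-\gamma)\log n/\log\kappa, & \kappa>1,\\[2pt]
2\big((1+\gamma)\log n\big)^{1/3}\lambda^{-4/3}, & \kappa=1,\\[2pt]
\Delta(\kappa)\,\lambda^{-2}, & \kappa<1.
\end{cases}
\]
For each fixed $\delta>0$, we have $\MMSE_{\le(1-\delta)D_*}=(1-o(1))\rho$ and $\MMSE_{\le(1+\delta)D_*}=o(\rho)$.
\end{theorem}

This improves on~\cite{SW25} in three ways.
\begin{enumerate}
\item It treats the threshold itself, where a new exponent appears. Theorem~\ref{thm:subm} also allows $\kappa\to1$ from either side, and describes how the degree passes from $\log n$ to $\lambda^{-2}$.
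\item For every fixed $\kappa<1$ and every $\gamma\in(1/2,1)$, it gives an upper bound of order $\lambda^{-2}$, with no logarithmic loss.
\item The leading constants are exact, and the transition in $D$ is all-or-nothing.
\end{enumerate}

\subsubsection{Other Models}

Theorem~\ref{thm:pds} gives the same degree for planted dense subgraph when $p_1=O(p_0)$. This includes the regime $p_1=cp_0$ and, after complementing the graph, planted independent sets.

\subsection{Proof Techniques}

\subsubsection{The Lower Bound}

We use the duality argument of~\cite{SW25}: it is enough to find a random variable $u$ of small norm that has the same inner product as $\theta_1$ with every polynomial of degree $D$. As in~\cite{FJSW26}, we write $u$ directly as a function of the signal and the noise. The certificate of~\cite{SW25} is a sum over connected graphs containing vertex~$1$. Combined with the enumeration of~\cite{BCM90}, it already yields the right constant for fixed $\kappa\ne1$.

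In the critical window its squared norm is too large by a factor of about $\sqrt D$, which changes the constant. The reason is that in a typical large connected graph, vertex~$1$ hangs from the bulk by a long chain of bridges. We cancel these graphs with cheap terms in which the expansion stops at one of the first $h$ bridges. Averaging over the stopping place costs only $1/h$.

\subsubsection{The Upper Bound}

Our estimators average monomials over a random graph $G$. Above the window, $G$ is a tree with two large branches at the root, a shape taken from~\cite{SW25}. Inside and below the window, $G$ is built from a random kernel by subdividing edges and attaching trees. This is the description of the giant component due to Ding, Kim, Lubetzky and Peres~\cite{DKLP11,DLP14}.

A plain average fails once $D^2\gg\rho n$. It behaves like a high power of the number of planted vertices, so it does not concentrate, and other local statistics have a similar effect. However, the coefficient of every such statistic is a rational function of the kernel size. One signed combination of kernel sizes therefore suppresses them all. This is Richardson extrapolation, carried out with Laurent polynomials.

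\subsubsection{Notation}

Throughout, $\eta:=\lambda^2$, $\eps:=\log\kappa$, and
\[
\Phi(v):=\eps v+\eta^2v^3/24 .
\]
A multigraph $G$ has $v(G)$ vertices and $|G|$ edges, and $G!$ is the product of the factorials of its edge multiplicities. We write $(n)_a$ for the falling factorial and $\chi_\pm=\max(\pm\chi,0)$. Constants $c,C$ do not depend on $n$ and may change between lines. All claims are limits, so we pass to subsequences freely.

\section{Main Results}

\subsection{Correlation and the Critical Degree}

Define
\[
\Corr_{\le D}:=\sup_{\deg f\le D}\frac{\E[f(Y)\theta_1]}{\sqrt{\rho\,\E[f(Y)^2]}},
\]
so that $\MMSE_{\le D}=(1-\Corr_{\le D}^2)\rho$~\cite[Fact 1.1]{SW22}. We assume that, for a constant $c_0>0$,
\begin{equation}\label{eq:assume}
\kappa\to\kappa_0\in(0,\infty)\qquad\text{and}\qquad
n^{-1/2+c_0}\le\rho\le n^{-c_0}\big(|\log\kappa|+\lambda^{4/3}\big).
\end{equation}
In particular $\eta=O(n^{-2c_0})$.

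\begin{definition}[Critical degree]
If $\kappa_0<1$, let $D_*:=\Delta(\kappa_0)\lambda^{-2}$. If $\kappa_0\ge1$, let $D_*\ge1$ solve
\begin{equation}\label{eq:cubic}
D_*\log\kappa+\frac{\lambda^4D_*^3}{24}=\log\frac{D_*}{\rho}=:L .
\end{equation}
\end{definition}

The root is unique because $\Phi(D)/D$ increases and $\log(D/\rho)/D$ decreases on $[1,\infty)$. For $\kappa_0\ge1$, Eq.~\eqref{eq:cubic} gives $\eta D_*\to0$, $L\asymp\log n$ and $D_*\ge c\log n$. It also gives
\begin{equation}\label{eq:facts}
\frac{\Phi(v)}{v}=\frac{L}{D_*}+\frac{\eta^2(v^2-D_*^2)}{24},
\qquad
\rho\le2n^{-c_0}\Big(\frac{L}{D_*}+\eta^2D_*^2\Big),
\end{equation}
since $|\eps|$ and $\eta^{2/3}$ are each at most the last bracket.

For $\kappa_0<1$, put $A(t)=\log\frac{t}{\kappa_0\sinh t}$. The logarithm of the function minimized in~\eqref{eq:Delta} has derivative $x'\cdot(1/x-A/(x-1)^2)$. Hence the minimizer is unique, and at the minimizer
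\begin{equation}\label{eq:opt}
A(t)=\frac{(x-1)^2}{x},\qquad \Delta(\kappa_0)=2tx\,e^{1-1/x}.
\end{equation}

\subsection{Planted Submatrix}

\begin{definition}[Planted Submatrix Model]
Let $\theta_i$ be i.i.d.\ $\Ber(\rho)$ and, independently, let $(Z_{ij})_{i\le j}$ be i.i.d.\ $\mathcal N(0,1)$. The data is $Y_{ij}=\lambda\theta_i\theta_j+Z_{ij}$ for $i\le j$.
\end{definition}

\begin{theorem}\label{thm:subm}
In the planted submatrix model, assume~\eqref{eq:assume} and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] (Lower Bound) If $D\le(1-\delta)D_*$, then $\Corr_{\le D}=o(1)$.
\item[(b)] (Upper Bound) If $D\ge(1+\delta)D_*$, then $\Corr_{\le D}=1-o(1)$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
The critical window has width $W=(\lambda^2\log n)^{2/3}$. Solving~\eqref{eq:cubic} gives
\[
D_*\sim\begin{cases}
\eps^{-1}\log\frac1{\eps\rho}, & \eps\gg W,\\[2pt]
\big(24\lambda^{-4}\log(\lambda^{-4/3}/\rho)\big)^{1/3}, & |\eps|\ll W,\\[2pt]
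\sqrt{24|\eps|}\,\lambda^{-2}, & W\ll-\eps\ll1,
\end{cases}
\]
and Theorem~\ref{thm:intro} follows. The last line agrees with $\Delta(\kappa)\sim\sqrt{24(1-\kappa)}$ as $\kappa\uparrow1$. The order $\lambda^{-2}$ for fixed $\kappa<1$ corresponds to the running time $\exp(\tilde O(\lambda^{-2}))$ of the algorithms in~\cite{DKWB24,HSV20}. Our theorem concerns degree only, and we draw no conclusion about running time inside the window.

For $\rho=n^{\gamma-1}$ with $1/2<\gamma<5/7$, condition~\eqref{eq:assume} holds however $\kappa$ approaches $\kappa_0$. For $\gamma\ge5/7$ it excludes $|\kappa-1|\le\rho n^{o(1)}$. State evolution suggests that the threshold is shifted by $\Theta(\rho)$, so we expect a different formula in that range, and we leave it open. Unlike the lower bound of~\cite{SW25}, our theorem is asymptotic and requires $\kappa\asymp1$.

\subsection{Planted Dense Subgraph}

\begin{definition}[Planted Dense Subgraph Model]
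Let $0<p_0<p_1\le1$ and let $\theta$ be as above. Given $\theta$, the entries $Y_{ij}\sim\Ber(p_0+(p_1-p_0)\theta_i\theta_j)$, $i<j$, are independent.
\end{definition}

\begin{theorem}\label{thm:pds}
In the planted dense subgraph model, set $\lambda:=(p_1-p_0)/\sqrt{p_0(1-p_0)}$. Assume~\eqref{eq:assume} and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] (Lower Bound) If $D\le(1-\delta)D_*$, then $\Corr_{\le D}=o(1)$.
\item[(b)] (Upper Bound) If $p_1=O(p_0)$ and $D\ge(1+\delta)D_*$, then $\Corr_{\le D}=1-o(1)$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
Take $p_1=cp_0$ with $c>1$ fixed and $p_0\to0$. The critical degree is $\Theta(1/p_0)$ below the threshold, so the lower bound of~\cite{SW25} has the right order there. At the threshold, under~\eqref{eq:assume}, it is $\Theta(p_0^{-2/3}\log^{1/3}n)$.

\subsection*{Organization}
Sections~\ref{sec:subm} and~\ref{sec:pds} prove the lower bounds. Section~\ref{sec:upper} proves the upper bounds.

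\section{Planted Submatrix}\label{sec:subm}

Here we prove Theorem~\ref{thm:subm}(a). Take $D=\lfloor(1-\delta)D_*\rfloor$. Graphs in this section are simple and connected, and contain vertex~$1$ unless another root is named. The one-vertex graph is allowed.

\subsection{Orthogonal Family}

Let $\Lambda_{ij}=e^{\lambda Y_{ij}-\eta/2}$ be the likelihood ratio of one entry. Define
\[
\psi_G:=\prod_{ij\in G}(\Lambda_{ij}-1)\prod_{i\in V(G)}\frac{\rho(1-\theta_i)\Lambda_{ii}}{1-\rho}.
\]
If $j\ne1$ is a leaf of $H$, define $\psi_{H,j}$ by replacing the factor of vertex $j$ in $\psi_H$ with $\theta_j$. Write $G\succeq(H,j)$ if $G=H\cup G'$ for a connected $G'$ with $V(G')\cap V(H)=\{j\}$. Set
\[
q=\frac{\rho^2e^\eta}{1-\rho},\qquad\tilde\eta=e^\eta-1,\qquad w(G)=q^{v(G)-1}\tilde\eta^{|G|}.
\]

\begin{lemma}\label{lem:family}
The variables $\psi_G$ and $\psi_{H,j}$ are pairwise orthogonal, with $\E\psi_G^2=q\,w(G)$ and $\E\psi_{H,j}^2=\rho\,w(H)$. For every polynomial $f(Y)$ of degree at most $D$,
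\[
\E[\theta_1f]=\sum_{|G|\le D}\E[\psi_Gf],\qquad
\E[\psi_{H,j}f]=\sum_{G\succeq(H,j),\,|G|\le D}\E[\psi_Gf].
\]
\end{lemma}

\begin{proof}
Condition on $\theta$. When one of these variables is nonzero, all the entries of $Y$ that it involves are pure noise. For such an entry, $\Lambda_{ij}-1$ has mean $0$ and variance $\tilde\eta$. This gives the norms, and orthogonality for different edge sets. Two different variables with the same edge set disagree on the value of some $\theta_j$, so their product is zero. If $|G|>D$, each monomial of $f$ misses an edge of $G$, so $\E[\psi_Gf]=0$.

Let $\E_0$ denote expectation under pure noise, and put
\[
\mathcal Z(S)=\sum_{A\subseteq S}\rho^{|A|}(1-\rho)^{|S\setminus A|}\prod_{i\le j\in A}\Lambda_{ij}.
\]
Then $\E[\theta_1f]$ is the $\E_0$-expectation of $f$ times the part of $\mathcal Z([n])$ with $1\in A$. Expand $\prod_{i<j\in A}(1+(\Lambda_{ij}-1))$ as a sum over edge sets, as in the random-cluster representation. The terms in which the component of vertex~$1$ is $G$ contribute
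\[
\E_0\Big[f\prod_{ij\in G}(\Lambda_{ij}-1)\prod_{i\in V(G)}\rho\Lambda_{ii}\cdot\mathcal Z([n]\setminus V(G))\Big]=\E[\psi_Gf].
\]
For the second identity, expand in the same way around $j$ after deleting $V(H)\setminus\{j\}$.
\end{proof}

\subsection{Counting Connected Graphs}

Let $c(v,d)$ count connected graphs on $v$ labeled vertices with $d$ edges. For $d\ge v$, define $t\ge0$ by $t\coth t=x=d/v$. Bender, Canfield and McKay~\cite{BCM90} proved that, uniformly for $v\le d\le\binom v2$,
\[
c(v,d)\asymp\binom{\binom v2}{d}\big(2e^{-x}(\tanh t)^{1-x}\cosh t\big)^v ,
\]
where the bracket is $2/e$ at $x=1$. By Stirling's formula, $c(v,d)\le Cv^{-1/2}(v/2t)^d(2\sinh t)^v$. Our $t$ minimizes this expression, so the bound holds for every $t>0$.

Let $w(v,d)$ be the total weight of graphs with $v$ vertices and $d$ edges, and let $w_v=\sum_dw(v,d)$. Put $\tilde\kappa=enq\tilde\eta=\kappa(1+O(\rho+\eta))$. Using Cayley's formula for trees, we get
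\begin{equation}\label{eq:wvd}
w(v,v-1)\le Cv^{-3/2}\tilde\kappa^v,\qquad
w(v,d)\le C\eta\Big(\frac{\tilde\kappa\sinh t}{t}\Big)^v\Big(\frac{\tilde\eta v}{2t}\Big)^{d-v}\quad(d\ge v).
\end{equation}
Now let $Q=1+\eta^2v^3$ and choose $2t=\tilde\eta v(1+1/Q)$. Sum over $d$, using $\sinh t\le te^{t^2/6}$ and $\eta\le v^{-3/2}Q^{1/2}$. For $v=O(1/\eta)$ this gives
\begin{equation}\label{eq:wv}
w_v\le Cv^{-3/2}Q^{3/2}\exp\big(\Phi(v)+C\rho v\big).
\end{equation}

Suppose $\kappa_0\ge1$ and $v\le D+1$. By~\eqref{eq:facts}, $\Phi(v)/v\le L/D_*-\delta\eta^2D_*^2/24$, and the term $C\rho$ is negligible. Part of the negative term absorbs any fixed power of $Q$. So for some $\vartheta=(1+o(1))L/D_*$,
\begin{equation}\label{eq:wv2}
(1+\eta v^{3/2})\,w_v\le Cv^{-3/2}\exp\big(v(\vartheta-\delta\eta^2D_*^2/50)\big).
\end{equation}

\subsection{Constructing $u$}

Fix integers $h,s\ge1$. A \emph{chain} of length $l$ is a pair $(H,j)$ of the following form. Take a path $1=j_0,\dots,j_l=j$. At each of $j_0,\dots,j_{l-1}$, glue a connected graph with at most $s$ vertices, the glued vertex included. These graphs are disjoint, and each meets the path only in its glued vertex.

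Let $\mathcal P$ be the set of chains with $1\le l\le h$, and let $N(G)$ count those with $G\succeq(H,j)$. Define
\[
u:=\frac1h\sum_{(H,j)\in\mathcal P}\psi_{H,j}+\sum_{|G|\le D}\Big(1-\frac{N(G)}h\Big)\psi_G .
\]
By Lemma~\ref{lem:family}, $\E[uf]=\E[\theta_1f]$ whenever $\deg f\le D$. Cauchy--Schwarz gives
\begin{equation}\label{eq:cert}
\Corr_{\le D}^2\le\frac{\E u^2}{\rho}\le\frac1{h^2}\sum_{(H,j)\in\mathcal P}w(H)+2\rho\sum_{|G|\le D}w(G)\Big(1-\frac{N(G)}h\Big)^2 .
\end{equation}
With $\mathcal P$ replaced by the empty set we get
\begin{equation}\label{eq:plain}
\Corr_{\le D}^2\le2\rho\sum_{|G|\le D}w(G),
\end{equation}
which is essentially the bound of~\cite{SW25}.

\subsection{Putting it Together}

\begin{proof}[Proof of Theorem~\ref{thm:subm}(a)]
First let $\kappa_0<1$. By~\eqref{eq:wvd} and~\eqref{eq:wv}, trees and graphs with $v\le c/\eta$ have total weight $O(1)$ if $c$ is small. For the other graphs, $x=d/v$ is bounded. With $t\coth t=x$, Eq.~\eqref{eq:wvd} gives $w(v,d)\le Ce^{v(F(t)+o(1))}$, where
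\[
F(t)=-A(t)+(x-1)\log\frac{(1-\delta)\Delta(\kappa_0)}{2tx}.
\]
By~\eqref{eq:Delta}, $F(t)\le(x-1)\log(1-\delta)<0$ for $t>0$. Also $F(0+)=\log\kappa_0<0$. So $F\le-c$ on bounded intervals, and~\eqref{eq:plain} is $O(\rho)$.

Now let $\kappa_0\ge1$. If $\eta^2D_*^3/L\to\infty$, then~\eqref{eq:wv2} shows that~\eqref{eq:plain} is $O(\rho)$. If $D_*\le\log^3n$, then~\eqref{eq:plain} is at most $C\rho(D_*/\rho)^{1-\delta/2}=o(1)$.

In the remaining case, $\eta^2D_*^3=O(L)$ and $D_*>\log^3n$. Then $\kappa\to1$, and $\rho D_*\to0$ by~\eqref{eq:facts}. Keep $h$ fixed and take $s=\lfloor D_*/\log^2n\rfloor$, so that $\vartheta s\to0$. By~\eqref{eq:wv2} and dominated convergence,
\[
\sum_{v\le s}w_v\longrightarrow\sum_{v\ge1}\frac{v^{v-2}e^{-(v-1)}}{(v-1)!}=e .
\]
Chains of a given length $l$ therefore have total weight at most $(nq\tilde\eta\sum_{v\le s}w_v)^l=1+o(1)$. So the first term of~\eqref{eq:cert} is at most $(1+o(1))/h$.

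Let $s'=(h+3)s$ and consider graphs with $v(G)\le s'$. A chain below $G$ is determined by its last vertex, so $N(G)\le s'$. The weight is multiplicative under gluing, so $\sum w(G)N(G)=O(h)$ over these graphs. They contribute $O(\rho s')=o(1)$ to~\eqref{eq:cert}.

Suppose $v(G)>s'$. A rooted graph with more than $2s$ vertices has at most one bridge at its root whose removal leaves at most $s$ vertices on the root's side. So $G$ has at most one chain of each length, and $N(G)\le h$. If $N(G)<h$, remove the longest chain, if there is one, keeping its last vertex as the new root. What remains is a rooted graph $G'$ with more than $3s$ vertices and no such bridge. There are two possibilities.
\begin{itemize}
\item The root of $G'$ lies on a cycle. Deleting a cycle edge at the root leaves a connected graph. By~\eqref{eq:wv2}, such $G'$ have total weight at most $\sum_{s<v\le D+1}\tilde\eta v\,w_v\le Ce^{\vartheta D}/s$.
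\item Every edge at the root is a bridge. Then $G'$ is a union of two connected graphs that share only the root and have more than $s$ vertices each. Indeed, either one branch has at least $s$ vertices, or we can collect branches until their total lies in $[s,2s)$. Such $G'$ have total weight at most $\sum w_{v_1}w_{v_2}\le Ce^{\vartheta D}/s$, the sum being over $v_1,v_2>s$ with $v_1+v_2\le D+2$.
\end{itemize}
These graphs contribute at most $Ch\rho e^{\vartheta D}/s\le Ch(D_*/\rho)^{-\delta/2}\log^2n=o(1)$. Hence $\limsup\Corr_{\le D}^2\le1/h$, and $h$ is arbitrary.
\end{proof}

\section{Planted Dense Subgraph}\label{sec:pds}

\begin{proof}[Proof of Theorem~\ref{thm:pds}(a)]
Let $\tilde Y_{ij}=(Y_{ij}-p_0)/\sqrt{p_0(1-p_0)}$. The likelihood ratio of $\Ber(p_1)$ to $\Ber(p_0)$ is $\Lambda_{ij}=1+\lambda\tilde Y_{ij}$. Set $\Lambda_{ii}=1$. Lemma~\ref{lem:family} then holds with the same proof, with $\tilde\eta=\eta$ and $q=\rho^2/(1-\rho)$. The rest of Section~\ref{sec:subm} uses the model only through that lemma.
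\end{proof}

\section{Upper Bounds}\label{sec:upper}

\subsection{Planted Submatrix}\label{sec:upper-subm}

Fix a small $\delta>0$ and let $D=\lfloor(1+4\delta)D_*\rfloor$. To prove Theorem~\ref{thm:subm}(b), it suffices to find $f$ of degree at most $D$ with $\E(f-\theta_1)^2=o(\rho)$.

\subsubsection{The Error of a Graph Polynomial}

Let $G$ be a rooted multigraph with no isolated vertex, at most $D$ edges, and at most $D$ non-root vertices. Loops are allowed. Define
\[
f_G(Y):=\lambda^{-|G|}\rho^{-(v(G)-1)}\,\E_\iota\,\He_{\iota(G)}(Y).
\]
Here $\iota$ is a uniformly random injection of $V(G)$ into $[n]$ sending the root to $1$. Also $\He_\alpha(Y)=\prod_{i\le j}\He_{\alpha_{ij}}(Y_{ij})$, with monic Hermite polynomials.

A \emph{pattern} $(H,B)$ is a multigraph $H$ on $\{1,\dots,a+1\}$, rooted at $1$, with a set $B$ of \emph{boundary} vertices that contains every isolated vertex. The other vertices are \emph{interior}. Put $b=|B|$ and $\chi=a-|H|$. The \emph{trivial} pattern is the isolated root. An \emph{embedding} into $G$ maps vertices and edges injectively, preserves incidence and the root, and covers every edge of $G$ at the image of an interior vertex.

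\begin{lemma}\label{lem:error}
Let $f=\sum_Gc_Gf_G$, and let $N(H,B)=\sum_Gc_G\cdot\#\{\text{embeddings of $(H,B)$ into }G\}$. Put $\zeta:=1/((n-D)\rho^2\eta)=(e/\kappa)(1+O(\rho^2))$. Then
\begin{equation}\label{eq:cost}
\E\Big(f-\theta_1\sum_Gc_G\Big)^2\le\sum_{(H,B)\text{ nontrivial}}\frac{N(H,B)^2}{a!\,H!}\,\zeta^a\eta^\chi\rho^b .
\end{equation}
\end{lemma}

\begin{proof}
Expand each edge using $\He_m(y+z)=\sum_l\binom mly^{m-l}\He_l(z)$. This gives a sum over edge subsets $H$ of $\iota(G)$. The term of $H$ contains $\He_H(Z)$, and a factor $\theta_i$ for each vertex $i$ that meets an edge outside $H$. If all edges at $i$ lie in $H$, write its factor as $1=\theta_i+(1-\theta_i)$. If $i\ne1$ meets no edge of $H$, write $\theta_i/\rho=1+(\theta_i-\rho)/\rho$.

After averaging over $\iota$, we obtain a sum over patterns placed on subsets of $[n]$. The coefficient of
\[
\varphi_{H,B}=\lambda^{-|H|}\rho^{-a}\,\He_H(Z)\prod_{i\in V(H)\setminus B}(1-\theta_i)\prod_{i\in B}\theta_i^*
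\]
is $N(H,B)/(H!\,(n-1)_a)$. Here $\theta_i^*=\theta_i-\rho$ for isolated $i\ne1$, and $\theta_i^*=\theta_i$ otherwise. These functions are orthogonal, and $\E\varphi_{H,B}^2\le H!\,\eta^{-|H|}\rho^{b-2a}$. The trivial pattern gives $\theta_1$. Finally, there are $\binom{n-1}a$ placements, and $(n-1)_a\ge(n-D)^a$ for $a\le D$.
\end{proof}

We call a summand of~\eqref{eq:cost} a \emph{cost}.

\subsubsection{The Random Graph}

Let $T\in(0,1)$ be bounded away from $0$, and put
\[
\tau=1-T,\qquad z=Te^{-T},\qquad\rho'=\rho/\tau^2 .
\]
Start from a random rooted multigraph, the \emph{kernel}, with $E$ edges, $V\le E$ non-root vertices, and degrees at most a constant $M$. Its half-edges are called \emph{ports}. Subdivide each edge independently by $i\ge0$ \emph{path vertices}, with probability $\tau T^i$. The result is the \emph{core}. To form $G$, grow an independent Poisson$(T)$ Galton--Watson tree from each non-root core vertex. The new vertices are \emph{tree vertices}.

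The size $S_1$ of one such tree has mean $1/\tau$ and second moment at most $2/\tau^3$. For $y=1+\tau/4$ we have $e^{\tau^2/5}e^{T(y-1)}\le y$. By induction on the depth, and by summing a geometric series,
\begin{equation}\label{eq:mgf}
\E e^{\tau^2S_1/5}\le1+\tau/4,\qquad\sum_{i\ge0}\tau T^i(1+\tau/4)^i\le4/3 .
\end{equation}

An embedding labels each vertex of $H$ as a kernel, path or tree vertex, and orients the tree edges. A pattern with this information is a \emph{marked pattern} $\cH$. It consists of the following pieces, with trees attached:
\begin{itemize}
\item the root and $k$ other kernel vertices;
\item $m$ \emph{links}, which are entire subdivided kernel edges;
\item \emph{arms}, which are maximal core paths from a kernel vertex that end at a path vertex;
\item $p$ \emph{segments}, which are core paths in components with no kernel vertex;
\item $s$ \emph{twigs}, which are components that avoid the core.
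\end{itemize}
The far end of an arm, the ends of a segment, and the top of a twig all lie in $B$. Counting edges gives
\[
\chi=k-m+p+s .
\]
Put $g:=k+b+1$, so that $m,p,s=O(g)$. The \emph{class} of $\cH$ is $(k,m,p,s,b)$.

A port at a kernel vertex of $\cH$, including the root, is \emph{free} if no link uses it. A free port carries an arm or belongs to a boundary vertex. Let $\phi$ be the number of free ports. Let $\omega$ be the number of arms plus twice the number of kernel vertices in $B$. Then
\begin{equation}\label{eq:ports}
\phi\le Mb,\qquad\omega\ge\min(\phi,2).
\end{equation}

Let $\mathsf K$ be the expected number of ways to place the kernel vertices of $\cH$ and assign ports to their core half-edges. We require that links go to kernel edges and that interior vertices use all their ports.

\begin{lemma}\label{lem:embed}
The expected number of embeddings of $\cH$ into $G$ is at most
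\[
C^b\,\mathsf K\,z^aT^{-k}\,\tau^{m-p}(E+b)^p\,\Sigma^s,\qquad\text{where }\Sigma=(E+b)/\tau^2 .
\]
If the expectation is restricted to $v(G)\le D+1$, one may take $\Sigma=D$ instead.
\end{lemma}

\begin{proof}
Fix the kernel and a placement counted by $\mathsf K$. Let $\cH$ have $a_1$ path vertices and $a_2$ tree vertices. The segments can be assigned to kernel edges, ordered and oriented in at most $(2(E+p))^p$ ways. The subdivision is then specified by $E-m+p$ gap lengths. Summing its probability over the gaps gives $T^{a_1}\tau^{m-p}$. After normalization, the gaps are independent with law $\tau T^i$.

Now fix the core, with $n_c$ non-root vertices. Let $I$ be the set of non-root interior vertices. Among the non-root core vertices and the tree vertices of $\cH$, exactly $X=n_c+a_2-|I|$ may receive further children. Note that $X$ is at most $V+b$ plus the sum of the gaps. By Cayley's formula for forests, $u$ new labeled vertices and the $s$ twigs can be attached in at most $X(X+u)^{u+s-1}$ ways. (If $X=0$, only $u=s=0$ occurs, in one way.) A labeled forest with $a_2+u$ tree vertices has probability $e^{-Tn_c}z^{a_2+u}/(a_2+u)!$. So the expected number of extensions is at most
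\[
e^{-Tn_c}z^{a_2}\sum_{u\ge0}\frac{z^u}{u!}X(X+u)^{u+s-1}=T^{a_2}e^{-T|I|}\,\E S_X^s ,
\]
where $S_X$ is the total size of $X$ independent Galton--Watson trees.

Averaging over the gaps, \eqref{eq:mgf} gives $\E e^{\tau^2S_X/5}\le C^{E+b}$. Since $s\le b$, it follows that $\E S_X^s\le(C(E+b)/\tau^2)^s$. Under the restriction on $v(G)$, only terms with $X+u\le D$ occur. Finally, $T^{a_1+a_2}e^{-T|I|}\le z^aT^{-k}e^b$.
\end{proof}

\begin{lemma}\label{lem:egf}
Let $0<y\le ze^{-c\tau^2}$ for a constant $c\in(0,1]$, and let $\omega_0\in\{0,1,2\}$. Summing over the marked patterns of one class with $\omega\ge\omega_0$,
\[
\sum_{\cH}\frac{y^a\rho^b}{a!\,H!}\le C^g\rho'^{\,b}\,g^{-\chi}\,\tau^{2p+2s-m+\omega_0}.
\]
\end{lemma}

\begin{proof}
Extract $(\rho'/c)^b$, leaving weight $c\tau^2$ on each boundary vertex. We have $y(1+c\tau^2)\le z$. So rooted trees with an arbitrary set of boundary vertices have exponential generating function at most $T$, and sequences of such trees have at most $1/\tau$.

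A link thus contributes at most $\tau^{-1}$. An arm ends in $B$, so it contributes at most $\tau$. A segment is one boundary vertex or has two boundary ends, so it contributes at most $\tau^2+\tau^3$. A twig contributes at most $\tau^2$. A kernel vertex contributes at most $1$, or at most $\tau^2$ if it lies in $B$, and it has at most $M$ arms. Choosing the ends of the links and dividing by the symmetries gives the factor
\[
\frac{(k+1)^{2m}}{k!\,m!\,p!\,s!}\le e^{4g}g^{-\chi},
\]
where we used $1/i!\le e^gg^{-i}$.
\end{proof}

Suppose $z\zeta\le e^{-c\tau^2}$. Insert the bound of Lemma~\ref{lem:embed} as $N$ in~\eqref{eq:cost}, and apply Lemma~\ref{lem:egf} with $y=z^2\zeta$. With $\mathsf K$ now maximized over the class, the total cost of a class is at most
\begin{equation}\label{eq:master}
C^g\rho'^{\,b}\;\mathsf K^2\Big(\frac\eta g\Big)^{k-m}\tau^{m+\omega_0}
\Big(\frac{\eta(E+b)^2}{g}\Big)^p\Big(\frac{\eta\tau^2\Sigma^2}{g}\Big)^s .
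\end{equation}

It remains to relate patterns to marked patterns. Suppose non-root kernel vertices have degree at least $3$. Label each boundary vertex as a kernel vertex, path vertex, twig top, or other tree vertex. This determines the marking. Indeed, delete the twigs and repeatedly prune leaves, sparing the root and the boundary core vertices. What is left is the core part, and its interior kernel vertices are recognized by their degrees. By Cauchy--Schwarz, we may therefore sum costs over marked patterns, at the price of a factor $4^b$.

\subsubsection{Case 1: Above the Window}

Assume $\kappa_0\ge1$ and $\eta^2D_*^3=o(\log n)$. Then $\kappa>1$, $\kappa^{D_*}=(D/\rho)\,n^{o(1)}$, and $\rho D\le n^{-c_0+o(1)}$ by~\eqref{eq:facts}. Let the kernel be the root joined to two leaves, and take $\tau^2=\sqrt{\log n}/D$.

Let $\cE$ be the event that each of the two branches of $G$ has between $(1+\delta/2)D_*/2$ and $D/2$ vertices, and that every Galton--Watson tree has at most $D/\log^{1/8}n$ vertices. With probability at least $e^{-C\tau^2D}$, both subdivided edges have length $(1\pm\delta/10)\tau(1+\delta)D_*/2$. Given this, Chebyshev's inequality shows that $\cE$ has probability $1-o(1)$. So $\PP(\cE)=n^{-o(1)}$. We take $f=\E_G[f_G\mid\cE]$.

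Here a marking must also specify the $k\le2$ kernel leaves, so Cauchy--Schwarz costs $3\cdot4^bD^k$. We have $\mathsf K=O(1)$, $m\le k$, $\eta D\le1$, and $\omega\ge2-m$. With $\Sigma=D$, the last two brackets in~\eqref{eq:master} are $n^{o(1)}$. Moreover $\zeta^a\le C(e/\kappa)^a$ and $ez\le e^{-\tau^2/2}$. So we may apply Lemma~\ref{lem:egf} with $y=ez^2$ and keep the factor $\kappa^{-a}$.

On $\cE$, a pattern with $m$ links contains $m$ entire branches, apart from at most $b$ Galton--Watson trees. Hence $\kappa^{-a}\le(\rho/D)^{(1+\delta/2)m/2}\,n^{o(1)(b+1)}$. The cost of a class is therefore at most
\[
n^{o(1)(b+1)}\;\tau^2\rho'^{\,b}\,D^m\,(\rho/D)^{(1+\delta/2)m/2}.
\]
Recall that $\tau^2\rho'=\rho$ and $\rho'\le\rho D$. We sum over classes.
\begin{itemize}
\item If $m=0$, a nontrivial pattern has $b\ge2$. The total is at most $n^{o(1)}\rho\cdot\rho D$.
\item If $m=1$, then $b\ge1$. The total is at most $n^{o(1)}\rho\sqrt{\rho D}$.
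\item If $m=2$, the total is at most $n^{o(1)}\rho\,(\rho/D)^{\delta/2}$.
\end{itemize}
All three are $o(\rho)$, which settles Case~1.

\subsubsection{Case 2: Inside and Below the Window}

Now assume either $\kappa_0<1$, or $\kappa_0=1$ and $\eta^2D_*^3\ge c\log n$.

\paragraph{The kernel.}
Fix positive even integers $\nu_3,\dots,\nu_M$ and a large integer $\ell$. The \emph{kernel of scale $R$} contains a fixed path with the root in the middle and $\ell$ vertices on each side. The root has two ports, and the other vertices of this path have three. For each $d$ there are $\nu_dR$ further vertices with $d$ ports. The ports not used by the fixed path are matched uniformly at random.

Let $V_d$ count kernel vertices of degree $d\ge3$. The expected number of non-root vertices of $G$ is $\bar v=(V+ET/\tau)/\tau$. Define $\mu$ by $e^{-\mu}=z\zeta$, and put
\[
\Xi_R:=e^{-\mu\bar v}\,T^{-V}\tau^E\eta^{V-E}\,\frac{\prod_dV_d!\,(d!)^{V_d}}{(2E-1)!!}.
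\]
This quantity will control the patterns that cover almost all of $G$.

\begin{lemma}\label{lem:param}
There are $T$, $M$, $(\nu_d)$ and an integer $j\to\infty$, all independent of $\ell$, with the following properties.
\begin{enumerate}
\item[(i)] $\eta j\asymp\tau^3$, $\tau^2D\asymp j$, $\mu\asymp\tau^2$, and $\rho'=O(n^{-c_0})$. Either $\tau\asymp1$ or $M=3$.
\item[(ii)] For $j\le R\le(1+\delta)j$, we have $\bar v+E-V\le(1+3\delta)D_*$ and $\Xi_R\le\rho e^{-cj}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa_0=1$. Put $v=(1+\delta)D_*$, $\tau=\eta v/2\to0$, $M=3$, $\nu_3=2$, and $j=\lfloor\eta^2v^3/12\rfloor\ge c\log n$. By~\eqref{eq:facts}, $\rho'=O(n^{-c_0})$ and $\Phi(v)\ge L+\delta j/2$. Also $-\tau^2/6<\eps\le C\tau^2$ and $\mu=\eps+(1+o(1))\tau^2/2$. This gives (i).

We have $\bar v\sim vR/j$ and $E-V=o(v)$. Since $2E=3V+2$, we have $\tau^E\eta^{V-E}=\tau^{-2}(\tau^3/\eta)^{E-V}$, where $\tau^3/\eta\sim3j/2$. By Stirling's formula, the last factor of $\Xi_R$ is $(2e/(3R))^Re^{o(j)}$. Since $\mu v-j=\Phi(v)+o(j)$,
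\[
\Xi_R\le\tau^{-2}\exp\Big(-\frac Rj\,\Phi(v)+o(j)\Big)\le\frac{\rho}{\tau^2D_*}\,e^{-\delta j/3}\le\rho e^{-\delta j/3}.
\]

Let $\kappa_0<1$. Take $t,x$ from~\eqref{eq:opt} and $T=2t/(e^{2t}-1)=x-t$. Then $ez=e^{1-x}t/\sinh t$, so $\mu\to1-1/x>0$. Consider first the ideal degree profile
\[
V_d=\frac{v}{e^{2t}-1}\cdot\frac{(2t)^d}{d!}\qquad(d\ge3).
\]
It has $E=t\tau v$, $E-V=(x-1)v$, and $\bar v=v$. Substituting into Stirling's approximation of $\log\Xi_R$ gives
\[
-v\Big(\mu+(x-1)\log\frac{\eta v}{2et}\Big)+o(v).
\]
If $xv\ge(1+\delta)D_*$, then by~\eqref{eq:opt} this is at most $-v(x-1)\log(1+\delta)+o(v)$. Now take $M$ large and $(\nu_d)$ nearly proportional to $((2t)^d/d!)_{3\le d\le M}$. Choose $j$ so that $\bar v+E-V\sim(1+\delta)D_*$ at scale $j$. By continuity, $\log\Xi_R\le-cj$. As $j\asymp1/\eta$ is polynomially large, (i) and (ii) follow.
\end{proof}

\paragraph{The good event.}
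Call $j$ \emph{moderate} if $j\le n^{c_0/2}$, and \emph{large} otherwise. A \emph{cell} of $G$ is a subdivided kernel edge with the trees on its path vertices, or a non-root kernel vertex with its tree. Constants are chosen in the order $\ell$, $\delta_1$, $\beta$, with $\ell$ large and $\beta\ll\delta_1\ll1$. For $j\le R\le(1+\delta)j$, let $\cE$ be the event that:
\begin{enumerate}
\item[(E1)] $|v(G)-\bar v|\le\beta\bar v$;
\item[(E2)] any $\sqrt\beta\,j$ cells contain at most $\beta^{1/4}\bar v$ vertices;
\item[(E3)] every set $S$ of at most half the kernel vertices has at least $c_1|S|$ outgoing edges. For large $j$, this is required only when $|S|\ge\beta j$.
\end{enumerate}
On $\cE$, the graph $G$ has at most $D$ edges and at most $D$ non-root vertices.

\begin{lemma}\label{lem:good}
For an absolute constant $c_1>0$, we have $\PP(\cE^c)=o(1)$. If $j$ is large, then $\PP(\cE^c)\le e^{-cj}$.
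\end{lemma}

\begin{proof}
The $O(j)$ cell sizes are independent, and by~\eqref{eq:mgf} they are subexponential at scale $\tau^{-2}\asymp\bar v/j$. So (E1) fails with probability at most $e^{-cj}$, by Bernstein's inequality. The same holds for (E2), by a union bound over sets of cells.

Property (E3) is the usual first-moment bound for expansion. Suppress the root, and first consider a uniform matching of all $2E'$ ports. Let $\mathsf h$ be the binary entropy. For $y\le E'$, at most $\exp(\frac23E'\mathsf h(\frac y{2E'}))$ vertex sets have $y$ ports, because degrees are at least $3$. Any $y'$ given ports are matched among themselves with probability $\binom{E'}{y'/2}/\binom{2E'}{y'}$. So for small $c_1$, a given set has at most $2c_1y$ outgoing edges with probability at most $C\exp(-0.9E'\mathsf h(\frac y{2E'}))$. Summing over $y$, and applying this to $S$ or its complement, gives both estimates.

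By symmetry, fixing the path amounts to conditioning a walk along prescribed ports to meet $2\ell$ distinct vertices of degree $3$. That event has probability bounded below.
\end{proof}

\paragraph{The estimator.}
For moderate $j$, take $f=\E_G[f_G\mid\cE]$ at scale $j$. For large $j$, let $r=\lfloor j/\log^2n\rfloor$ and use the following lemma.

\begin{lemma}\label{lem:extrap}
There are integers $j_0,\dots,j_{2r}\in[j,(1+\delta)j]$, reals $\gamma_i$, and a constant $C_*\ge1$, with $\sum_i\gamma_i=1$ and $\sum_i|\gamma_i|\le C_*^r$, for which the following holds. Let $R\le j/(2C_*)$. Let $K$ be a rational function with no pole in $R\le|y|<\infty$ and with $K(y)=O(|y|^r)$ at infinity. Then
\[
\Big|\sum_i\gamma_iK(j_i)\Big|\le2\max_{|y|=R}|K(y)| .
\]
\end{lemma}

\begin{proof}
Let $j_i=j+id$, where $d=\lfloor\delta j/(2r)\rfloor$. Let $L_i$ be the Lagrange basis for these nodes, and let $\gamma_i=j_i^r\,[y^r]L_i(y)$. Then $\sum_i\gamma_ij_i^l=\mathbf 1_{l=0}$ for $|l|\le r$. Also
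\[
|\gamma_i|\le\frac{\binom{2r}r(2j)^{2r}}{d^{2r}\,i!\,(2r-i)!},
\]
and these bounds sum to at most $C_*^r$. Write $K(y)=\sum_{l\le r}K_ly^l$ for $|y|\ge R$. By Cauchy's estimate, $|K_l|\le R^{-l}\max_{|y|=R}|K|$. Only $l=0$ and $l<-r$ survive in the sum, and $C_*^r\sum_{l>r}(R/j)^l\le1$.
\end{proof}

For large $j$ we take
\[
f=\sum_i\gamma_i\,\E_{G\text{ at scale }j_i}[f_G\mathbf 1_\cE].
\]
The coefficients of the $f_G$ sum to $1+O(C_*^re^{-cj})=1+o(1)$. In both cases, it remains to show that the nontrivial marked patterns have total cost $o(\rho)$.

\paragraph{Two general bounds.}
Let $N_R(\cH)$ be the expected number of embeddings at scale $R$, with no restriction to $\cE$. We claim that $\mathsf K\le C^gR^{k-m}$. A vertex off the fixed path has $O(R)$ possible images. Any $m'$ prescribed pairs of ports are matched with probability at most $(C/R)^{m'}$. On the fixed path, $\cH$ has no more links than non-root kernel vertices. This proves the claim.

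Since $\eta\asymp\tau^3/j$, the kernel part of~\eqref{eq:master} satisfies
\begin{equation}\label{eq:kernelpart}
\mathsf K^2(\eta/g)^{k-m}\tau^{m+\omega_0}\le C^g\Big(\frac{R^2}{jg}\Big)^{k-m}\tau^{3k-2m+\omega_0}.
\end{equation}
The power of $\tau$ matters only if $M=3$, and then $3k-2m=\phi-2$. If $k<\ell$, each side of the fixed path supplies a free port. In that case $\phi\ge2$, and we may take $\omega_0=2$ by~\eqref{eq:ports}. So for $g\le R$, the cost of a class computed with $N_R$ is at most
\begin{equation}\label{eq:class}
C^g\,\tau^\sigma\rho'^{\,b}\Big(\frac{R^2}{jg}\Big)^\chi,\qquad
\sigma=\begin{cases}2,&k<\ell,\\-2,&k\ge\ell.\end{cases}
\end{equation}

For the second bound, consider embedded copies of patterns in a given $G$. On the components of $G$ that meet $B$, a copy is determined by $B$ and by the edges it uses at $B$. Every other component is included entirely or not at all. So, for each choice of these other components, the sum of $\rho^b$ over copies is at most $\Pi:=\prod_{i\in V(G)}(1+\rho2^{\deg i})$. At scales $R=O(j)$,
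\begin{equation}\label{eq:Pi}
\E\,\Pi^2\le e^{o(j)} .
\end{equation}
To see this, let $A_0=3\cdot4^M$. Since $\rho=o(\tau^2)$, the number $y=1+C\rho/\tau$ satisfies $e^{T(y-1)}+A_0\rho e^{T(4y-1)}\le y$ for a large constant $C$. By induction on the depth, each Galton--Watson tree contributes at most $y$ to $\E\Pi^2$. Each cell therefore contributes $1+O(\rho')$, which proves~\eqref{eq:Pi}.

We use~\eqref{eq:Pi} by splitting a cost as
\begin{equation}\label{eq:split}
\big(N\zeta^a\eta^\chi\big)\cdot\frac{N\rho^b}{a!\,H!}.
\end{equation}
Summed over a set of marked patterns, the second factor is the expected sum of $\rho^b$ over their copies in $G$.

\paragraph{Small patterns: $g\le\delta_1j$.}
We first show that, up to a total error $e^{-cj}$ for large $j$, the cost of a class under our estimator is at most
\begin{equation}\label{eq:small}
C^g\,\tau^\sigma\rho'^{\,b}\,n^{c_0\chi_+/2}\,(g/j)^{\chi_-},
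\end{equation}
with $C$ independent of $\delta_1$ and $\beta$. For moderate $j$, this is~\eqref{eq:class} with $R=j$. For large $j$ and $g>r/C_1$, with $C_1$ fixed below, it follows from~\eqref{eq:class} with $R=j_i$. Indeed, in that range $C_*^r\le C^g$ and $j/g\le C\log^2n$.

Now let $j$ be large and $g\le r/C_1$. The \emph{footprint} of an embedding consists of the kernel vertices and edges whose cells it meets, together with the ends of those edges. Each such cell touches a kernel vertex of $\cH$ or contains a boundary vertex. So the footprint has size $O(g)$. Cells are independent of the kernel, and their laws do not depend on the scale $y$. Grouping embeddings by the port-labeled isomorphism type $F$ of the footprint gives
\[
N_y(\cH)=\sum_F\alpha_FK_F(y),\qquad
K_F(y)=\frac{\prod_d(\nu_dy)_{V_d(F)}}{\prod_{l=1}^{E(F)}\big(y\sum_dd\nu_d+2\ell+3-2l\big)} .
\]
Here $\alpha_F\ge0$ does not depend on $y$, and $V_d(F)$, $E(F)$ count vertices and edges off the fixed path.

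Choose $C_1$ so large that the footprint has size at most $C_1g$, and that each linear factor of $K_F$ is comparable to $|y|$ for complex $|y|\ge C_1g$. Then $|K_F(y)|\le C^gK_F(R)$ on $|y|=R\ge C_1g$. Lemma~\ref{lem:extrap} yields
\[
\Big|\sum_i\gamma_iN_{j_i}(\cH)\Big|\le C^gN_R(\cH)\qquad\text{for every integer }R\in[C_1g,\;j/(2C_*)].
\]
Use~\eqref{eq:class} with the smallest such $R$ if $\chi\ge0$, and the largest if $\chi<0$. This gives~\eqref{eq:small} without the restriction to $\cE$.

To restore the restriction, we bound the cost of embeddings counted on $\cE^c$, using~\eqref{eq:split}. By Lemma~\ref{lem:embed}, the first factor is at most $n^{O(r)}=e^{o(j)}$. A copy contains at most $r$ entire components of $G$. So the second factor sums to at most $n^{O(r)}\E[\Pi\mathbf 1_{\cE^c}]\le e^{-cj}$, by~\eqref{eq:Pi} and Lemma~\ref{lem:good}. The coefficients $\gamma_i$ add a factor $e^{o(j)}$. This proves~\eqref{eq:small}.

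We now sum~\eqref{eq:small}. The root's component contributes at most $0$ to $\chi$. Any other component contributes at most $1$. If it has no boundary vertex, it is a whole component of $G$, and contributes a negative amount. In particular $\chi\le b$.

Suppose $k<\ell$. Follow each side of the fixed path up to its first free port. Either we find two boundary vertices in the root's component, or the root is isolated. So $b\ge1$ and $\chi\le b-1$, and a nontrivial pattern with $b=1$ has $\chi<0$. Since $g\le\ell+b$, these classes have total cost at most
\[
\rho\sum C^g\,(\rho'n^{c_0/2})^{b-1}(g/j)^{\chi_-}=o(\rho).
\]

Suppose $k\ge\ell$. For moderate $j$, (E3) and~\eqref{eq:ports} give $c_1(k+1)\le Mb$, so $g\le C_0b$. For large $j$, we use $2m+\phi\ge3k+2$. This gives $k+2\le(M+2)b+2\chi_-$, so $g\le C_0(b+\chi_-)$. In both cases $C_0$ does not depend on $\ell$. Thus~\eqref{eq:small} is at most
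\[
\tau^{-2}\big(Cn^{-c_0/(4C_0)}\big)^g,
\]
unless $j$ is large and $g>\sqrt j$. In that case it is at most $\tau^{-2}(C\delta_1^{1/C_0})^g$. We have $\tau^{-2}\le n$ and $g\ge\ell$. Choosing $\ell$ large and then $\delta_1$ small makes the total $o(\rho)$.

\paragraph{Large patterns: $g>\delta_1j$.}
Here we treat each scale $R\in[j,(1+\delta)j]$ separately, since the coefficients $\gamma_i$ cost only $e^{o(j)}$.

Suppose first that $b>\beta j$. Use~\eqref{eq:master} with $\Sigma=D$. Its last two brackets are $O(1)$, because $b\le D+1$ and $\eta D=O(1)$. Since $m=O(j)$, the right side of~\eqref{eq:kernelpart} is at most $C^g\tau^{-2}$. Also $g=O(b)$. So these classes cost at most $\tau^{-2}\sum_{b>\beta j}(C\rho')^b$, where $C$ now depends on $\beta$. This is $o(\rho)$, because $j\to\infty$.

Finally suppose $b\le\beta j$. Write $o_\beta(j)$ for a quantity whose ratio to $j$ vanishes as $n\to\infty$ and then $\beta\to0$. The pattern has at least $\delta_1j/2$ kernel vertices, and at most $M\beta j$ kernel edges leave this set. By (E3), $V-k=O(\beta j)$, and hence $E-m=O(\beta j)$. So the pattern contains all but $O(\beta j)$ cells entirely. By (E1) and (E2), $\mu a\ge\mu\bar v-o_\beta(j)$.

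We now need a sharp bound on $\mathsf K$. Choose the degrees of the boundary kernel vertices, in at most $M^b$ ways. If $u_d$ vertices of degree $d$ are then omitted, there are at most $\prod_d(d!)^{V_d}V_d!/u_d!$ placements. The links of a placement are present with probability at most $j^{O(\ell)}(2E-2m-1)!!/(2E-1)!!$. Hence
\[
\mathsf K\le e^{o_\beta(j)}\,j^{(k-m)-(V-E)}\,\frac{\prod_dV_d!\,(d!)^{V_d}}{(2E-1)!!}.
\]
Lemma~\ref{lem:embed} now gives
\[
N_R(\cH)\,\zeta^a\eta^\chi\le e^{o_\beta(j)}\,\Xi_R\cdot\tau^{m-E-p-2s}(\eta j)^{\chi-(V-E)} .
\]
The last product is $e^{O(\beta j)}$ if $\tau\asymp1$. If $M=3$, it equals $e^{O(\beta j)}\tau^{\phi+2p+s}\le e^{O(\beta j)}$.

The components of $G$ omitted by a copy have $O(\beta j)$ kernel vertices in total, so they can be chosen in $e^{o_\beta(j)}$ ways. By~\eqref{eq:Pi}, \eqref{eq:split} and Lemma~\ref{lem:param}, the total cost is at most
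\[
e^{o_\beta(j)}\,\Xi_R\le\rho\,e^{-cj+o_\beta(j)} .
\]
Here $c$ does not depend on $\beta$, so this is $o(\rho)$ for small $\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:subm}(b)]
Every subsequence has a further subsequence in Case~1 or Case~2. In each case, Lemma~\ref{lem:error} and the bounds above give a polynomial of degree at most $(1+4\delta)D_*$ with error $o(\rho)$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Planted Dense Subgraph}

\begin{proof}[Proof of Theorem~\ref{thm:pds}(b)]
We use the same random graphs and coefficients. Every estimate in Section~\ref{sec:upper-subm} tolerates an extra factor $C^{b+1}$ in the cost. So it suffices to prove Lemma~\ref{lem:error} with that factor.

Obtain $\bar G$ from $G$ by deleting loops, merging parallel edges, and deleting isolated vertices. With $\tilde Y$ as in Section~\ref{sec:pds}, put
\[
f_G=\lambda^{-|\bar G|}\rho^{-(v(\bar G)-1)}\,\E_\iota\prod_{ij\in\iota(\bar G)}\tilde Y_{ij},
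\qquad Z_{ij}=\tilde Y_{ij}-\lambda\theta_i\theta_j .
\]
Given $\theta$, the $Z_{ij}$ are independent and centered. Their variance is $1$ if $\theta_i\theta_j=0$, and at most $p_1/p_0=O(1)$ otherwise.

For $m\ge1$, the Hermite expansion is replaced by the identities
\[
\frac{\tilde Y_{ij}}\lambda=\sum_{l=0}^m\binom ml(\theta_i\theta_j)^{m-l}\xi_l,
\qquad
1=\sum_{l=0}^m\binom ml\theta_i^{m-l}(1-\theta_i)^l,
\]
for an $m$-fold edge and an $m$-fold loop respectively. Here $\xi_0=1$ and $\xi_l=(-1)^{(l-1)\theta_i\theta_j}Z_{ij}/\lambda$ for $l\ge1$. So $f$ has the same expansion, with the same coefficients, as in Lemma~\ref{lem:error}. In $\varphi_{H,B}$, the factor $\lambda^{-l}\He_l(Z_{ij})$ becomes $\xi_l$ for an edge and $(1-\theta_i)^l$ for a loop. There is one further change. An interior vertex that carries only loops was deleted from $\bar G$, so its total factor is $(\rho-\theta_i)/\rho$ in place of $(1-\theta_i)/\rho$. Note that $\varphi_{H,B}=0$ if a boundary vertex has a loop.

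Let $x(H)$ count the edges lost when $H$ is made simple. At most $Mb$ edges have both ends in $B$, so
\[
\E\varphi_{H,B}^2\le C^b\,\eta^{x(H)}\,\eta^{-|H|}\rho^{b-2a}.
\]
Group the nonzero functions by their vertex set, their underlying simple graph, and the restriction of $B$ to the non-isolated vertices of that graph. Different groups are orthogonal. Within a group, a pattern is determined by its edge and loop multiplicities. Hence $\sum\eta^{x(H)}\le(1-\eta)^{-2D-1}=O(1)$ over a group. Cauchy--Schwarz within each group, with weights $\eta^{x(H)}$, gives~\eqref{eq:cost} with the extra factor $C^{b+1}$.
\end{proof}

\end{document}
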